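\documentclass[1p,preprint,10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[colorlinks]{hyperref}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\cp}[1]{\llbracket #1\rrbracket}

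\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}
\begin{frontmatter}
\title{Decoupling multivariate polynomials:\\ a short proof of the relation between two tensorizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tensor methods for decoupling a polynomial map work either with its coefficients or with samples of its Jacobian matrix. Usevich, Dreesen and Ishteva proved that the second tensor is the product of the first with a Vandermonde-like matrix. They also showed that this matrix has its largest possible rank for sufficiently many generic sampling points, and that in this case the two tensors have equal rank and matching minimal canonical polyadic decompositions.

We give a short, self-contained proof of the whole theorem. It rests on one observation: up to scaling and repetition, the frontal slices of the first tensor are the coefficients of the Jacobian matrix, while those of the second are its values. The argument also shows that, for a fixed polynomial map having a decoupled representation with $r$ terms, $r$ generic sampling points are enough for the decompositions to match.
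\end{abstract}
\end{frontmatter}

\section{Introduction}

To decouple a polynomial map is to write it as a sum of terms that each depend on a single linear form in the inputs. Such representations are used in system identification, and they are commonly computed from the canonical polyadic (CP) decomposition \cite{KB} of a third-order tensor. The method of \cite{VVU} uses a tensor $\cQ$ filled with the coefficients of the map. The method of \cite{DIS} uses a tensor $\cJ$ of sampled Jacobian matrices, and it has since been extended to second derivatives \cite{DGI} and to models with several layers \cite{JUDI}.

The two constructions were connected by Usevich, Dreesen and Ishteva \cite[Theorem~1]{UDI}. They showed that $\cJ$ is a linear transform of $\cQ$ and that, for sufficiently many generic sampling points, the rank, the minimal CP decompositions and their uniqueness carry over from $\cQ$ to $\cJ$. Their proof, the only one known to us, passes through the decoupling model. It starts from the fact that every polynomial map has a decoupled representation. Two lemmas turn this representation into decompositions of $\cQ$ and $\cJ$, and a third compares the factors. The rank of the transformation is found with the Multiplicity One Theorem of \cite{Mir}, and the transformation is then undone by a pseudoinverse on a space of vectorized symmetric tensors.

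In this paper, we prove the theorem without these steps. The product rule shows that the frontal slices of $\cQ$ are, up to scaling and repetition, the coefficients of the Jacobian matrix, seen as a matrix polynomial. The frontal slices of $\cJ$ are values of the same polynomial. When the values determine the coefficients, both families span the same space of matrices, and this space determines the first two CP factors.

The tools are standard, and we prove what we need of them. Replacing a tensor by the span of its slices is the classical slice technique, see \cite[\S 3.1]{Lan} and \cite[Lemma~2.9]{BPR}. Vandermonde matrices at random points are known to be almost surely nonsingular for much wider classes of functions \cite{DSV}, and the remark that the transformation consists of scaled values of monomials is already in \cite{UDI}. Our contribution is the direct route to the theorem.

Section~\ref{sec:model} recalls the model, and Section~\ref{sec:tensors} defines the two tensors. Section~\ref{sec:relation} contains the theorem and its complete proof. Section~\ref{sec:fewer} gives a by-product on the number of sampling points, and Section~\ref{sec:conclusions} concludes.

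\subsection*{Notation}
We follow the notation of \cite{UDI} and work over $\R$. Vectors, matrices and tensors are written as $\bv$, $\bV$ and $\cT$. The $k$-th column of $\bV$ is $\bv_k$, and ``$\circ$'' and ``$\otimes$'' are the outer and Kronecker products. The matrices $\cT_{:,:,p}$ are the frontal slices of $\cT$, and $S(\cT)$ is their linear span.

A decomposition $\cT=\cp{\bW,\bV,\bZ}=\sum_{k=1}^r\bw_k\circ\bv_k\circ\bz_k$ means that
\begin{equation}\label{eq:cp}
\cT_{:,:,p}=\sum_{k=1}^r z_{pk}\,\bw_k\bv_k^\top\qquad\text{for all }p.
\end{equation}
The least possible $r$ is $\rank\cT$, and a decomposition with that many terms is a \emph{minimal CP decomposition}. It is \emph{unique} if all minimal decompositions agree up to reordering the terms and rescaling the vectors within each term. For a matrix $\bA$, the tensor $\cT\bullet_3\bA^\top$ has $p$-th frontal slice $\sum_q a_{qp}\cT_{:,:,q}$, so that $\cp{\bW,\bV,\bZ}\bullet_3\bA^\top=\cp{\bW,\bV,\bA^\top\bZ}$.

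As usual, a property holds for points \emph{in general position} (generic points) if it holds outside the zero set of a nonzero polynomial in their coordinates. A probability distribution is \emph{continuous} if it has a density.

\section{The decoupling model}\label{sec:model}

Let $\bff:\R^m\to\R^n$ be a polynomial map of degree at most $d$, where $d\ge1$, with components $f_1,\dots,f_n$. A \emph{decoupled representation} of $\bff$ with $r$ terms is an identity
\begin{equation}\label{eq:model}
\bff(\bu)=\sum_{k=1}^r\bw_k\,g_k(\bv_k^\top\bu),
\end{equation}
where $\bw_k\in\R^n$, $\bv_k\in\R^m$ and the $g_k$ are univariate polynomials. This model motivates the two tensors, but neither their definition nor the proof of Theorem~\ref{thm:main} uses it.

\begin{example}\label{ex:main}
Our running example has $m=n=r=2$ and $d=3$:
\[
\bff(\bu)=\begin{bmatrix}1\\0\end{bmatrix}(u_1+u_2)^3+\begin{bmatrix}0\\1\end{bmatrix}(u_1+u_1^2).
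\]
Its two matrices $\bw_k\bv_k^\top$ are
$\bE=\left[\begin{smallmatrix}1&1\\0&0\end{smallmatrix}\right]$ and
$\bF=\left[\begin{smallmatrix}0&0\\1&0\end{smallmatrix}\right]$.
\end{example}

\section{Tensorizations and their slices}\label{sec:tensors}

\subsection{Tensor of unfoldings \texorpdfstring{\cite{VVU}}{}}
There are unique symmetric tensors $\Psi_i^{(s)}$, of order $s$ and dimension $m$, such that
\begin{equation}\label{eq:f}
f_i(\bu)=f_i(\mathbf 0)+\sum_{s=1}^d\ \sum_{j_1,\dots,j_s=1}^m(\Psi_i^{(s)})_{j_1,\dots,j_s}\,u_{j_1}\cdots u_{j_s}.
\end{equation}
The tensor $\cQ$ has size $n\times m\times\delta$, where $\delta=1+m+\dots+m^{d-1}$. Its horizontal slice $\cQ_{i,:,:}$ consists of the first-mode unfoldings of $\Psi_i^{(1)},\dots,\Psi_i^{(d)}$, placed side by side.

In coordinates, the third index runs over the $\delta$ tuples $\omega=(j_2,\dots,j_s)$ with entries in $\{1,\dots,m\}$ and length $|\omega|=s-1\in\{0,\dots,d-1\}$, ordered by length and then lexicographically. The frontal slice $\bQ_\omega:=\cQ_{:,:,\omega}$ has the entries
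\[
(\bQ_\omega)_{ij}=(\Psi_i^{(s)})_{j,j_2,\dots,j_s}.
\]
We write $\bu_\omega:=u_{j_2}\cdots u_{j_s}$, with $\bu_\emptyset=1$ for the empty tuple.

\subsection{Tensor of Jacobian matrices \texorpdfstring{\cite{DIS}}{}}
Let $\bJ_\bff(\bu)$ be the $n\times m$ matrix with entries $\partial f_i/\partial u_j$. Given sampling points $\bu^{(1)},\dots,\bu^{(N)}\in\R^m$, the $n\times m\times N$ tensor $\cJ$ has the frontal slices
\[
\cJ_{:,:,p}=\bJ_\bff(\bu^{(p)}).
\]

\begin{example}\label{ex:slices}
In Example~\ref{ex:main}, the seven slices of $\cQ$ are $\bQ_\emptyset=\bQ_1=\bF$, $\bQ_2=\mathbf 0$ and $\bQ_{11}=\bQ_{12}=\bQ_{21}=\bQ_{22}=\bE$. They reappear as coefficients in
\[
\bJ_\bff(\bu)=\bF+2u_1\bF+3(u_1u_1+u_1u_2+u_2u_1+u_2u_2)\bE.
\]
\end{example}

\section{Relation between the tensors \texorpdfstring{$\cJ$ and $\cQ$}{J and Q}}\label{sec:relation}

The Vandermonde-like matrix $\bA\in\R^{\delta\times N}$ of \cite{UDI} has the entries
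\[
a_{\omega p}=(|\omega|+1)\,\bu^{(p)}_\omega .
\]
Thus its $p$-th column stacks $1,\ 2\bu,\ 3\,\bu\otimes\bu,\ \dots,\ d\,\bu^{\otimes(d-1)}$ at $\bu=\bu^{(p)}$. The following is \cite[Theorem~1]{UDI}, with the uniqueness statement given in both directions.

\begin{theorem}\label{thm:main}
Let $\bff:\R^m\to\R^n$ be any polynomial map of degree at most $d$, and let $M=\binom{m+d-1}{d-1}$.
\begin{enumerate}
\item For all sampling points, $\cJ=\cQ\bullet_3\bA^\top$.
\item We have $\rank\bA\le M$, with equality if $N\ge M$ and $M$ of the sampling points are in general position. If $N\ge M$ points are drawn independently from a continuous distribution, equality holds with probability $1$.
\item If $\rank\bA=M$, then $\rank\cJ=\rank\cQ$, and
\[
(\bW,\bV,\bZ)\longmapsto(\bW,\bV,\bA^\top\bZ)
\]
is a bijection from the minimal CP decompositions of $\cQ$ onto those of $\cJ$. In this case, the CP decomposition of $\cQ$ is unique if and only if that of $\cJ$ is.
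\end{enumerate}
\end{theorem}

\begin{proof}
1. Differentiate the part of degree $s$ in \eqref{eq:f}. The product rule gives $s$ sums, which are equal because $\Psi_i^{(s)}$ is symmetric. Hence
\[
\frac{\partial f_i}{\partial u_j}=\sum_{s=1}^d s\sum_{j_2,\dots,j_s}(\Psi_i^{(s)})_{j,j_2,\dots,j_s}\,u_{j_2}\cdots u_{j_s},
\]
or, in matrix form,
\begin{equation}\label{eq:key}
\bJ_\bff(\bu)=\sum_\omega(|\omega|+1)\,\bu_\omega\,\bQ_\omega .
\end{equation}
At $\bu=\bu^{(p)}$ this reads $\cJ_{:,:,p}=\sum_\omega a_{\omega p}\bQ_\omega$, which is the claim.

\medskip\noindent
2. There are exactly $M$ monomials $\mu_1,\dots,\mu_M$ of degree less than $d$ in $m$ variables. Let $\bB$ be the $M\times N$ matrix with entries $b_{\ell p}=\mu_\ell(\bu^{(p)})$. Up to positive factors and repetitions, $\bA$ and $\bB$ have the same rows, so $\rank\bA=\rank\bB\le M$. The minor of $\bB$ belonging to $M$ points $\bx_1,\dots,\bx_M$ is
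\[
\Delta=\sum_\sigma\sgn(\sigma)\,\mu_{\sigma(1)}(\bx_1)\cdots\mu_{\sigma(M)}(\bx_M).
\]
Different permutations $\sigma$ give different monomials in the coordinates of these points, so nothing cancels. Thus $\Delta$ is a nonzero polynomial, and $\rank\bA=M$ outside its zero set.

The zero set of a nonzero polynomial has Lebesgue measure zero. (By induction on the number of variables, its leading coefficient in the last variable is nonzero almost everywhere. Wherever it is nonzero there are finitely many roots, and Fubini's theorem applies.) Independent points with densities have a joint density, so $\Delta\neq0$ with probability $1$.

\medskip\noindent
3. By symmetry, $\bQ_\omega$ depends only on the monomial $\bu_\omega$. Collecting like terms in \eqref{eq:key} therefore gives $\cJ_{:,:,p}=\sum_{\ell}b_{\ell p}\bC_\ell$, where $\bC_\ell$ is a positive multiple of the slice $\bQ_\omega$ with $\bu_\omega=\mu_\ell$. Since $\rank\bB=M$, these linear equations can be solved for $\bC_1,\dots,\bC_M$. So the slices of each tensor are linear combinations of the slices of the other:
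\begin{equation}\label{eq:span}
S(\cJ)=S(\cQ).
\end{equation}

By \eqref{eq:cp}, a pair $(\bW,\bV)$ extends to a decomposition of a tensor $\cT$ exactly when
\[
S(\cT)\subseteq\Span\{\bw_1\bv_1^\top,\dots,\bw_r\bv_r^\top\}.
\]
By \eqref{eq:span}, the same pairs serve for $\cJ$ and $\cQ$, so the ranks are equal. When $r$ is this common rank, the matrices $\bw_k\bv_k^\top$ of such a pair are linearly independent, since otherwise one could be dropped without changing their span. By \eqref{eq:cp}, the pair then has exactly one third factor $\bZ$ for $\cQ$ and exactly one third factor $\bH$ for $\cJ$. Part~1 gives $\cJ=\cp{\bW,\bV,\bA^\top\bZ}$, so $\bH=\bA^\top\bZ$. This is the stated bijection. It commutes with reordering and rescaling, so it preserves uniqueness in both directions.
\end{proof}

\begin{remark}
The proof gives the exact condition in part~2: $\rank\bA=M$ if and only if the rows of $\bB$ are independent, that is, no nonzero polynomial of degree less than $d$ vanishes at all the sampling points. In particular, having a density cannot be weakened to having no atoms. For $m=2$ and $d=3$, points on a circle always give $\rank\bA<M$.
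\end{remark}

\begin{remark}
The passage from the tensors to their minimal decompositions is left to the reader in \cite{UDI}. It has to use minimality. Indeed, if $N>M$, some $\bh\in\R^N$ is not in the range of $\bA^\top$. Adding the terms $\bw\circ\bv\circ\bh$ and $\bw\circ\bv\circ(-\bh)$ to a decomposition of $\cJ$ then gives a longer one whose third factor is not of the form $\bA^\top\bZ$.
\end{remark}

\section{Decompositions from fewer sampling points}\label{sec:fewer}

The condition $\rank\bA=M$ does not involve the coefficients of $\bff$, but it requires a number of points that grows with $d$. We used it only to obtain \eqref{eq:span}, and for a fixed map this equality may need far fewer points.

\begin{proposition}\label{prop:fewer}
Fix a polynomial map $\bff:\R^m\to\R^n$ of degree at most $d$, and let $\rho=\dim S(\cQ)$.
\begin{enumerate}
\item We have $\rho\le\min\{M,mn\}$. If $\bff$ has a representation \eqref{eq:model} with $r$ terms, then $\rho\le r$.
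\item If $N\ge\rho$, the conclusions of part~3 of Theorem~\ref{thm:main} hold for generic sampling points, where the exceptional set depends on $\bff$. In particular, they hold with probability $1$ for independent points from a continuous distribution.
\end{enumerate}
\end{proposition}

\begin{proof}
All values of $\bJ_\bff$ lie in $S(\cQ)$ by \eqref{eq:key}. They span it, by \eqref{eq:span} applied to any $M$ points with $\Delta\ne0$.

\medskip\noindent
1. The space $S(\cQ)$ is spanned by $\bC_1,\dots,\bC_M\in\R^{n\times m}$. If \eqref{eq:model} holds, then $\bJ_\bff(\bu)=\sum_k g_k'(\bv_k^\top\bu)\,\bw_k\bv_k^\top$ by the chain rule, as in \cite{DIS}. Hence $S(\cQ)$ lies in the span of $r$ matrices.

\medskip\noindent
2. If $\rho=0$, both tensors vanish. Otherwise, consider the determinant of the coordinates of $\bJ_\bff(\bu^{(1)}),\dots,\bJ_\bff(\bu^{(\rho)})$ in a fixed basis of $S(\cQ)$. It is a polynomial in the points, and it is nonzero because some $\rho$ values of $\bJ_\bff$ form a basis. Outside its zero set, which has measure zero, \eqref{eq:span} holds. The last paragraph of the proof of Theorem~\ref{thm:main} then applies unchanged.
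\end{proof}

The idea of recovering a subspace as the span of sampled derivatives is also used in \cite{FVD}, for gradients and Hessians of sums of ridge functions.

\begin{example}
In Examples~\ref{ex:main} and~\ref{ex:slices} we have $M=6$ and $\rho=2$. The two points $(0,0)$ and $(1,0)$ give the slices $\bF$ and $3\bE+3\bF$, which span $S(\cQ)$. Hence the minimal decompositions of $\cJ$ and $\cQ$ correspond to each other, although $\rank\bA=2$.
\end{example}

\section{Conclusions and perspectives}\label{sec:conclusions}

We have derived the theorem of \cite{UDI} from the expansion \eqref{eq:key} of the Jacobian matrix, one determinant and the definition of the CP decomposition. The proof locates the reason why the two tensorizations agree for enough generic points: their frontal slices generate the same space of matrices. For a fixed polynomial map, it suffices to take as many generic points as the dimension of that space.

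These results concern exact, unstructured decompositions, and they do not assert that a minimal CP decomposition comes from a decoupled representation. For noisy data the choice of generators matters as well as their span. A natural next question is how to choose few sampling points so that the slices of $\cJ$ form a well-conditioned generating set.

\begin{thebibliography}{99}

\bibitem{KB}
T.~G. Kolda, B.~W. Bader, Tensor decompositions and applications, SIAM Rev. 51 (2009) 455--500.

\bibitem{VVU}
A.~Van Mulders, L.~Vanbeylen, K.~Usevich, Identification of a block-structured model with several sources of nonlinearity, in: Proc. European Control Conference, 2014.

\bibitem{DIS}
P.~Dreesen, M.~Ishteva, J.~Schoukens, Decoupling multivariate polynomials using first-order information and tensor decompositions, SIAM J. Matrix Anal. Appl. 36 (2015) 864--879. arXiv:1410.4060.

\bibitem{DGI}
P.~Dreesen, J.~De Geeter, M.~Ishteva, Decoupling multivariate functions using second-order information and tensors, arXiv:1805.08479 (2018).

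\bibitem{JUDI}
J.~De Jonghe, K.~Usevich, P.~Dreesen, M.~Ishteva, Tensor-based multi-layer decoupling, arXiv:2604.10858 (2026).

\bibitem{UDI}
K.~Usevich, P.~Dreesen, M.~Ishteva, Decoupling multivariate polynomials: interconnections between tensorizations, J. Comput. Appl. Math. 363 (2020) 22--34. arXiv:1703.02493.

\bibitem{Mir}
R.~Miranda, Linear systems of plane curves, Notices Amer. Math. Soc. 46 (2) (1999).

\bibitem{Lan}
J.~M. Landsberg, Tensors: Geometry and Applications, Graduate Studies in Mathematics 128, American Mathematical Society, 2012.

\bibitem{BPR}
J.~Buczy\'nski, E.~Postinghel, F.~Rupniewski, On Strassen's rank additivity for small three-way tensors, arXiv:1902.06582 (2019).

\bibitem{DSV}
F.~Dell'Accio, A.~Sommariva, M.~Vianello, Random sampling and unisolvent interpolation by almost everywhere analytic functions, arXiv:2303.14074 (2023).

\bibitem{FVD}
M.~Fornasier, J.~Vyb\'iral, I.~Daubechies, Robust and resource efficient identification of shallow neural networks by fewest samples, arXiv:1804.01592 (2018).

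\end{thebibliography}
\end{document}
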